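\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\essup}{ess\,sup}

\title{\LARGE \bf A short proof of the $\log N$ bound for\\
quickest detection in coupled systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns the detection of the earliest of $N$ change points in
a system of sensors that observe coupled It\^o processes. Hadjiliadis,
Schaefer and Poor showed that the Kullback-Leibler delay of the minimum
of $N$ cumulative sum (CUSUM) rules exceeds the optimal delay by at most
$\log N$ in the limit of rare false alarms. A short, self-contained proof
is given, which yields the bound at every false alarm level. It uses no
partial differential equations, no asymptotic expansions and no earlier
optimality theorem. The main step is to turn the expected remaining delay
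of an arbitrary rule into a CUSUM-like statistic and to complete a square
in It\^o's formula.
\end{abstract}

\vspace*{2ex}\noindent
{\bf Keywords: quickest detection, multi-chart CUSUM, Kullback-Leibler
divergence, martingales}

\section{INTRODUCTION}

Suppose that $N$ sensors record pure noise until a signal reaches them,
and that it may reach each of them at a different time. A vibration
spreading through a damaged structure is a typical example. The signal
has the same strength at all affected sensors, but it may depend on
everything that the system has recorded so far, and this couples the
sensors. The aim is to raise an alarm soon after the first onset while
keeping false alarms rare.

A natural rule runs one CUSUM per sensor and stops as soon as one of them
does. It was analyzed in \cite{HZP} for independent Brownian sensors. For
coupled sensors, Hadjiliadis, Schaefer and Poor \cite[Theorem 1]{HSP}
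showed that its delay is asymptotically within $\log N$ of the optimum.
A proof of this result has two parts: an estimate of the performance of
the rule, and a lower bound on the delay of every competitor.

In \cite{HSP}, and in its journal version \cite{ZHSP}, the first part is
an asymptotic analysis of $N$-dimensional boundary value problems. Zhang,
Rodosthenous and Hadjiliadis \cite{ZRH}, working with constant drifts and
correlated noise, replaced that analysis by a short martingale argument.
The difficulty that remains is the lower bound. In \cite{HSP} it is taken
from the optimality of the one-dimensional CUSUM, due to Shiryaev
\cite{Shir} and Beibel \cite{Beib} for constant drifts and to Moustakides
\cite{Mous} for It\^o processes. The method of \cite{Mous}, extended in
\cite{CF} and \cite{ZRH}, has several stages. The competing rule is
truncated by a CUSUM rule, and the false alarm constraint is reduced to
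an equality. The delay is then bounded below by a ratio of two
expectations, and this ratio is minimized by solving a constrained
optimal stopping problem.

In this note we replace all of these stages by one It\^o computation.
Together with the martingale argument of \cite{ZRH}, it gives a complete
proof of the theorem of \cite{HSP}, in a non-asymptotic form. The
computation has two antecedents outside change detection. The use of a
conditional expected remaining cost as a state variable is familiar in
optimal stopping under expectation constraints \cite{AKK,BY}. Also, the
lower bound is a martingale analogue of a sharp inequality of Beznosova
and Reznikov \cite{BR} between the Muckenhoupt and $L\log L$ constants of
a weight. The function $f\circ g^{-1}$ that underlies our computation is
their Bellman function in other coordinates.

Section II states the problem and deduces the theorem from two lemmas.
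Section III comments on the scope of the argument. The lemmas are proved
in the Appendix.

\section{FORMULATIONS \& RESULTS}

Let $Z^{(1)},\ldots,Z^{(N)}$ be the coordinate processes on
$C[0,\infty)^N$, and let $\{\mathcal F_t\}$ be the filtration that they
generate jointly. A stopping rule is any stopping time of this
filtration. For a vector of change points
$\tau=(\tau_1,\ldots,\tau_N)\in[0,\infty]^N$, the observations have the
law $P_\tau$, under which
\begin{equation}\label{model}
dZ_t^{(i)}=\mathbf 1_{\{t>\tau_i\}}\,\alpha_t^{(i)}\,dt+dw_t^{(i)} .
\end{equation}
Here the $w^{(i)}$ are independent standard Brownian motions, and the
$\alpha^{(i)}$ are progressively measurable for $\{\mathcal F_t\}$. We
put $\tilde\tau=\min_i\tau_i$ and write $P_\infty$ for the Wiener measure
$P_{(\infty,\ldots,\infty)}$.

The drifts in \cite{HSP} are the same for all $i$. We need only that
their absolute values agree, so that
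\[
A_t=\frac12\int_0^t(\alpha_s^{(i)})^2\,ds
\]
does not depend on $i$. Set
\[
u_t^{(i)}=\int_0^t\alpha_s^{(i)}\,dZ_s^{(i)}-A_t ,
\quad\text{so that}\quad \langle u^{(i)}\rangle=2A .
\]
As in \cite{HSP}, $A_t$ is almost surely finite for $t<\infty$ under each
of the measures, and the likelihood ratios have the usual form (see
\cite[Ch.~7]{LS})
\begin{equation}\label{LR}
\left.\frac{dP_\tau}{dP_\infty}\right|_{\mathcal F_t}
=\exp\sum_{i=1}^N\big(u_t^{(i)}-u_{t\wedge\tau_i}^{(i)}\big).
\end{equation}
Of the energy conditions imposed in \cite{HSP}, we use only
\begin{equation}\label{energy}
P_\infty(A_\infty=\infty)=1 .
\end{equation}

The Kullback-Leibler delay of a rule $T$, counted from the first change
point, is
\begin{equation}\label{J}
J(T)=\sup_{\tau:\,\tilde\tau<\infty}\essup\,
E_\tau\{A_T-A_{T\wedge\tilde\tau}\mid\mathcal F_{\tilde\tau}\}.
\end{equation}
This is the criterion $J_{KL}^{(N)}$, as written in \cite[(6)]{HSP} and
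\cite[(2.6)]{ZHSP}. At the false alarm level $\gamma>0$ the optimal delay
is
\[
J^*(\gamma)=\inf\{J(T):E_\infty\{A_T\}\ge\gamma\}.
\]
We do not need the infimum to be attained.

The CUSUM statistic of sensor $i$ is
\[
y_t^{(i)}=u_t^{(i)}-\min_{s\le t}u_s^{(i)} ,
\]
and the minimum of the $N$ CUSUM rules with threshold $h>0$ is
\[
T_h=\inf\{t\ge0:\max_i y_t^{(i)}\ge h\}.
\]
All our estimates are expressed through the two functions
\[
f(x)=e^x-x-1,\qquad g(x)=e^{-x}+x-1,
\]
each of which is an increasing bijection of $[0,\infty)$.

The first lemma estimates the performance of $T_h$. It adapts
\cite[Propositions 3.1 and 3.2]{ZRH} to the model (\ref{model}).

\begin{lemma}\label{upper}
For every $h>0$,
\[
J(T_h)\le g(h)\quad\text{and}\quad N\,E_\infty\{A_{T_h}\}\ge f(h).
\]
\end{lemma}
{\bf Proof:} See part A of the Appendix.

\vspace*{1ex}
The second lemma applies to all rules. For $N=1$ it is the lower bound
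of \cite{Mous}, and what is new here is its proof.

\begin{lemma}\label{lower}
Let $\nu>0$. Every stopping rule $T$ with $E_\infty\{A_T\}\ge f(\nu)$
satisfies $J(T)\ge g(\nu)$.
\end{lemma}
{\bf Proof:} See part B of the Appendix.

\vspace*{1ex}
The main result follows by comparing the two thresholds.

\begin{theorem}\label{main}
Let $\gamma>0$, and let $h$ satisfy $E_\infty\{A_{T_h}\}=\gamma$. Then
\[
0\le J(T_h)-J^*(\gamma)\le\log N .
\]
\end{theorem}
{\bf Proof:} Define $\nu>0$ by $f(\nu)=\gamma$. Since $T_h$ meets the
false alarm constraint, the two lemmas give
\[
g(\nu)\le J^*(\gamma)\le J(T_h)\le g(h).
\]
Moreover $f(h)\le Nf(\nu)\le f(\nu+\log N)$. The first inequality comes
from Lemma \ref{upper}, and the second holds because
\[
f(\nu+\log N)-Nf(\nu)=(N-1)(\nu+1)-\log N\ge0 .
\]
Hence $h\le\nu+\log N$. As $0\le g'\le1$ on $[0,\infty)$, we obtain
$g(h)\le g(\nu)+\log N$. \hfill$\blacksquare$

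\vspace*{1ex}\noindent
{\it Remark:} Letting $\gamma\to\infty$ gives Theorem 1 of \cite{HSP}. In
this limit $J^*(\gamma)\ge g(\nu)=\log\gamma-1+o(1)$, so that
$J(T_h)/J^*(\gamma)\to1$. For $N=1$, Theorem \ref{main} is the exact
optimality of the CUSUM rule.

\section{CONCLUSIONS AND FUTURE WORKS}

We have shown that the minimum of $N$ CUSUMs is within $\log N$ of the
optimal delay at every false alarm level. The whole argument takes place
in the joint filtration, so the coupling needs no separate treatment. In
particular, there is no projection onto a single sensor and no reduction
to equalizer rules. The proof of Lemma \ref{lower} tests a rule only
against changes in the first sensor, and we do not claim that $\log N$ is
the best constant. A natural next step is to follow the $N$ remaining
delays together, in order to measure the cost of not knowing which sensor
will be affected.

\section{Appendix}

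Besides It\^o's formula and optional stopping, we use two textbook facts
\cite[Ch.~V, \S3 and Ch.~VIII, \S1]{RY}.
\begin{itemize}
\item Every martingale of the augmented filtration of an $N$-dimensional
Brownian motion has a continuous version.
\item (Girsanov) If $dQ/dP=e^{u_t}$ on $\mathcal F_t$, with $u$
continuous, and $K$ is a continuous local martingale under $Q$, then
$K+\langle K,u\rangle$ is a local martingale under $P$.
\end{itemize}

\subsection{Proof of Lemma \ref{upper}}

Under $P_\tau$ we have $du^{(i)}=\alpha^{(i)}dw^{(i)}-dA$ before
$\tau_i$, and $du^{(i)}=\alpha^{(i)}dw^{(i)}+dA$ after $\tau_i$. The
running minimum of $u^{(i)}$ moves only when $y^{(i)}=0$. Since
$f'(0)=g'(0)=0$ and $f''-f'=g''+g'=1$, It\^o's formula gives, as in
\cite{Mous},
\begin{align}
df(y^{(i)})&=dA+f'(y^{(i)})\,\alpha^{(i)}dw^{(i)},
 & t&\le\tau_i,\label{pre}\\
dg(y^{(i)})&=dA+g'(y^{(i)})\,\alpha^{(i)}dw^{(i)},
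 & t&>\tau_i.\label{post}
\end{align}
Let $\sigma_k=T_h\wedge k\wedge\inf\{t:A_t\ge k\}$, so that
$\sigma_k\uparrow T_h$. Up to time $T_h$ every $y^{(i)}$ lies in $[0,h]$.
The stochastic integrals above, stopped at $\sigma_k$, are therefore
martingales.

If $\tilde\tau<\infty$, choose $i$ with $\tau_i=\tilde\tau$. By
(\ref{post}) and $g\ge0$,
\[
E_\tau\{A_{\sigma_k}-A_{\sigma_k\wedge\tilde\tau}
 \mid\mathcal F_{\tilde\tau}\}
\le E_\tau\{g(y^{(i)}_{\sigma_k})\mid\mathcal F_{\tilde\tau}\}\le g(h).
\]
Monotone convergence gives $J(T_h)\le g(h)$.

For the second bound we may assume that $E_\infty\{A_{T_h}\}<\infty$.
Then $T_h$ is $P_\infty$-a.s.\ finite, by (\ref{energy}). Summing
(\ref{pre}) over $i$ gives
\[
N E_\infty\{A_{T_h}\}\ge N E_\infty\{A_{\sigma_k}\}
=E_\infty\Big\{\sum_{i=1}^N f(y^{(i)}_{\sigma_k})\Big\}.
\]
The terms of the sum are nonnegative, and as $k\to\infty$ one of them
tends to $f(h)$. Fatou's lemma completes the proof. \hfill$\blacksquare$

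\subsection{Proof of Lemma \ref{lower}}

The idea comes from (\ref{post}). After a change, a single CUSUM with
threshold $\nu$ and current value $y$ has expected remaining delay
$g(\nu)-g(y)$. We read this relation backwards, and use the expected
remaining delay of an arbitrary rule to define a statistic for that rule.

Suppose that $J(T)<g(\nu)$, and define $\delta\in(0,\nu]$ by
$g(\delta)=g(\nu)-J(T)$. We must show that $E_\infty\{A_T\}<f(\nu)$.

Fix an integer $n$, put $S=T\wedge n$, and work on the time interval
$[0,n]$. There all the measures $P_\tau$ are equivalent, so we may
augment the filtration by their common null sets. Write $u=u^{(1)}$,
$Q_t=P_{(t,\infty,\ldots,\infty)}$ and $Q=Q_0$.

\vspace*{1ex}\noindent
{\it Step 1: the statistic.} We have $E_Q\{A_S\}\le J(T)<\infty$. The
expected remaining delay is
\[
V_t=E_Q\{A_S-A_{S\wedge t}\mid\mathcal F_t\}.
\]
The process $V_t+A_{S\wedge t}$ is a $Q$-martingale. Its product with
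$e^{u_t}$ is a martingale under the Wiener measure $P_\infty$, so we may
take $V$ to be continuous.

By (\ref{LR}), the density $dQ/dQ_t$ on $\mathcal F_n$ is $e^{u_t}$,
which is $\mathcal F_t$-measurable. We may therefore replace $Q$ by $Q_t$
in the definition of $V_t$. Since $S\le T$, the definition (\ref{J}) now
gives
\[
0\le V_t\le J(T).
\]
This holds almost surely for each $t$, and hence, by continuity, for all
$t$ at once. We can thus define $x_t\in[\delta,\nu]$ by
\[
g(x_t)=g(\nu)-V_t .
\]
As $g^{-1}$ is smooth on $(0,\infty)$, the process $x$ is a continuous
semimartingale. By construction, $g(x)-A$ is a $Q$-martingale up to time
$S$.

\vspace*{1ex}\noindent
{\it Step 2: completing the square.} Let $\doteq$ denote equality on
$[0,S]$ up to the differential of a continuous $P_\infty$-local
martingale. Girsanov's theorem, applied to $g(x)-A$, gives
\[
dg(x)\doteq dA-g'(x)\,d\langle x,u\rangle .
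\]
We now apply It\^o's formula to $f(x)$ and $g(x)$. Using
\[
f'(x)=e^xg'(x)=f''(x)-e^xg''(x)=e^x-1
\]
and, in the last line, $\langle u\rangle=2A$, we find
\begin{align*}
df(x)&=e^x\,dg(x)+\tfrac12(e^x-1)\,d\langle x\rangle\\
&\doteq e^x\,dA+\tfrac12(e^x-1)
  \big(d\langle x\rangle-2\,d\langle x,u\rangle\big)\\
&=dA+\tfrac12(e^x-1)\,d\langle x-u\rangle .
\end{align*}
The last term is nonnegative, because $x>0$. Let $\rho_k\uparrow S$ be
stopping times that localize the omitted local martingale. Then
\[
E_\infty\{A_{\rho_k}\}\le E_\infty\{f(x_{\rho_k})-f(x_0)\}
\le f(\nu)-f(\delta).
\]
The right-hand side depends on neither $k$ nor $n$. Letting $k\to\infty$
and then $n\to\infty$, we conclude by monotone convergence that
$E_\infty\{A_T\}\le f(\nu)-f(\delta)<f(\nu)$. \hfill$\blacksquare$

\end{document}
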